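# The Critical Level of Robustness in Demand Learning

Claude

*Autonomous unpublished manuscript*

We ask whether a seller who always posts the max–min price over a data-driven ambiguity set learns the optimal price when the candidate demand curves cross. We extend the adaptively-robust-learning (ARL) policy of Chen et al. (2020) from finitely many separated curves to the family of linear demand curves. The answer depends on the customer arrival pattern and on one effective radius of the ambiguity set. For exponentially increasing arrivals, we find the exact almost-sure regret exponent. It equals 1/2 up to a first critical radius and rises continuously to 1 at a second, beyond which the price converges to a wrong value. For the usual confidence ellipse, any radius above $x^*\approx0.643$ standard errors, a nominal confidence of about 19%, stops learning under every arrival pattern in the high-traffic limit. This constant is sharp. Yet *enlarging* the ellipse, by adding ambiguity about market size, restores the exponent 1/2 under exponentially increasing arrivals at any confidence level.

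*Key words*: dynamic pricing, demand learning, robust optimization, incomplete learning, arrival pattern, phase transition

## 1. Introduction

We consider a seller who does not know her demand curve and can revise her price only on fixed dates, so that each price is charged to many customers. Chen et al. (2020) proposed the ARL policy for this setting. It keeps an ambiguity set of demand models that fit the sales data and posts the price with the best worst-case revenue over that set. Their regret bound rests on a separability assumption: there are finitely many candidate curves, and each wrong curve stays a fixed distance from the true one at all prices.

Under that assumption robustness cannot obstruct learning, because every price is informative. Without it the two interact. The ambiguity set is narrowest near past prices, so the max–min price is drawn toward them, and a price that does not move reveals nothing about the slope of demand. The experiments of Chen et al. show the symptom. When curves cross, ARL performs about as poorly as a static robust policy, and the authors modify it to avoid uninformative prices.

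This raises a question. *How robust can a purely max–min seller be and still learn, and how does the answer depend on the arrival pattern?* We answer it for linear demand with Gaussian noise.

### 1.1. Contributions

1. We derive an exact product formula for the evolution of the fitted marginal revenue under max–min pricing (Proposition 2).

2. For exponentially increasing arrivals, we determine the almost-sure regret exponent at every radius (Theorem 1). Robustness is free in one phase, costs a polynomial factor in a second, and stops learning in a third.

3. We identify the sharp radius above which no arrival pattern produces learning in the high-traffic limit (Theorem 2).

4. We show that learning is not monotone in the ambiguity set. Every confidence ellipse lies inside a set whose max–min policy attains the exponent 1/2 under exponentially increasing arrivals, with no experiments after the first two periods (Corollary 1).

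### 1.2. Novelty and Related Literature

The closest work is Chen et al. (2020). Its revision (Pakiman et al.) drops separability, but keeps the candidate set finite and restricts the seller to prices that distinguish some surviving models. We allow a continuum of crossing curves and impose no such restriction.

Myopic least-squares policies can stop learning with positive probability (Lai and Robbins 1982, den Boer and Zwart 2014, Keskin and Zeevi 2018). Slivkins et al. (2025) characterize such failures for greedy play in finite structured bandits. With deliberate price dispersion, regret of order $\sqrt M$ over $M$ customers is attainable up to logarithms, and no policy has a smaller worst-case order (Keskin and Zeevi 2014). Varying covariates can replace experiments (Qiang and Bayati 2016), including in geometrically growing stages (Chai et al. 2026). Our seller has no covariates and is pessimistic.

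Ambiguity aversion is known to favor familiar actions. It enlarges the set of self-confirming equilibria (Battigalli et al. 2015), makes prices rigid (Ilut et al. 2020), and does not prevent learning failures in two-armed bandits (Banihashem et al. 2023). We know of no earlier critical radius or exact regret exponent for max–min pricing, and of no result in which enlarging the ambiguity set restores learning.

Our proofs borrow the Bayesian embedding of least squares from Sternby (1977) and Kumar (1990). The alternation of stalls and bursts that we analyze resembles bursting in adaptive control (Anderson 1985) and on–off intermittency (Platt et al. 1993).

## 2. Problem Formulation

In period $t=1,2,\dots$ the firm posts a price $p_t\in[l,u]$, where $0<l<u$, and $N_t\ge1$ customers arrive. The arrival pattern $(N_t)$ is deterministic but not known in advance, and $M_t:=N_1+\dots+N_t$. For $\theta=(a,b)$, let $\mu(p;\theta):=a-bp$. Each customer demands $\mu(p_t;\theta^0)$ plus independent standard normal noise. The firm observes the average demand $d_t$.

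The admissible models have positive demand and an interior optimal price:
$$\Theta:=\{(a,b):\ b>0,\ a-bu>0,\ l<a/(2b)<u\}.$$

**Assumption 1.** *The true model $\theta^0=(a^0,b^0)$ is drawn from a probability density $\pi$ on $\Theta$, independently of the noise. The prices $p_1\ne p_2$ are fixed.*

The firm does not use $\pi$. Our almost-sure statements therefore hold for Lebesgue-almost every true model. With $p^*:=a^0/(2b^0)$, the regret along a sample path is
$$\mathrm{Reg}_T:=\sum_{t\le T}N_t\big[p^*\mu(p^*;\theta^0)-p_t\mu(p_t;\theta^0)\big]=b^0\sum_{t\le T}N_t(p_t-p^*)^2 .$$

## 3. Adaptively Robust Learning over Linear Demand Curves

In §3.1, we define the ambiguity sets and the policy. In §3.2, we describe how they evolve. All proofs are in the Electronic Companion.

### 3.1. Ambiguity Sets and Pricing Policy

After $t\ge2$ periods, let $\bar p_t$ and $\bar d_t$ be the average price and demand per customer. Let $\hat\theta_t=(\hat a_t,\hat b_t)$ be the least-squares estimate, and set
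$$G_t:=\sum_{j\le t}N_j(1,-p_j)^\top(1,-p_j),\qquad V_t:=\sum_{j\le t}N_j(p_j-\bar p_t)^2 .$$

For linear demand, the test used by Chen et al. retains $\theta$ when $|\mu(\bar p_t;\theta)-\bar d_t|$ is below a threshold of order $M_t^{-1/2}$. This strip leaves the slope unrestricted, so we use ellipses inscribed in it. For fixed radii $\phi>0$ and $\gamma\ge0$, define
$$\mathcal U_t:=\Big\{\hat\theta_t+\phi\,G_t^{-1/2}x+\frac{\gamma x_0}{\bar d_t\sqrt{M_t}}\,\hat\theta_t\ :\ x\in\mathbb R^2,\ x_0\in\mathbb R,\ |x|^2+x_0^2\le1\Big\}.$$
This set is inscribed in the strip with threshold $\sqrt{(\phi^2+\gamma^2)/M_t}$.

For $\gamma=0$, the set is the usual confidence ellipse, with nominal level $1-e^{-\phi^2/2}$. Raising $\gamma$ enlarges it by allowing the fitted curve to be rescaled. We call this *market-size ambiguity*. Rescaling a demand curve does not change its optimal price.

The ARL policy posts
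$$p_{t+1}\in\arg\max_{p\in[l,u]}\ \min_{\theta\in\mathcal U_t}\ p\,\mu(p;\theta),\qquad t\ge2 .$$
Our results depend on the two radii only through the *effective radius*
$$\phi_e:=\phi^2\big/\sqrt{\phi^2+\gamma^2}.$$

### 3.2. Evolution of the Ambiguity Sets

**Definition 1.** A sample path is *regular* if some compact subset of $\Theta$ contains every $\mathcal U_t$.

Regularity excludes paths on which a grossly wrong fit pushes the price to an endpoint, the failure exhibited by den Boer and Zwart (2014).

**Proposition 1.** *(a) The probability of a regular path tends to one as $\min\{N_1,N_2\}\to\infty$, uniformly in the later arrivals. (b) On almost every regular path, $p_t$ converges, and its limit is $p^*$ if and only if $V_t\to\infty$.*

Learning thus depends on whether the price keeps moving. We track the fitted marginal revenue, weighted by past sales:
$$X_t:=\frac1{M_t}\sum_{j\le t}N_jd_j(\hat a_t-2\hat b_tp_j).$$
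Let $e_{t+1}$ be the standardized forecast error of period $t+1$, defined in (EC.1), and put
$$\lambda_t:=\frac{N_{t+1}}{M_{t+1}},\qquad A_t:=\frac{\sqrt{M_t}}{V_t},\qquad z_t:=(p_{t+1}-\bar p_t)\sqrt{M_t/V_t}.$$
We write $\asymp$ for equality up to positive constant factors.

**Proposition 2 (Product Formula).** *Suppose $\mathcal U_t$ lies in a compact set $K\subset\Theta$. Then $X_{t+1}=R_tX_t$, where*
$$R_t=\omega_t\frac{\bar d_{t+1}}{\bar d_t}(1+\sigma_te_{t+1})+(1-\omega_t)(1-\lambda_t)\frac{\hat b_{t+1}}{\hat b_t}.\tag{1}$$
*The numbers $\omega_t\in(0,1)$ and $\sigma_t>0$ are known after period $t$ and satisfy*
$$\frac{\omega_t}{1-\omega_t}\asymp\frac{A_t}{\sqrt{1+z_t^2}},\qquad \sigma_t^2\asymp\frac{\lambda_t(1+z_t^2)}{1+\lambda_tz_t^2},\qquad \frac{\sigma_t}{\sqrt{\lambda_t}}=\frac1{\phi_e}+O\big(|z_t|+M_t^{-1/2}\big).\tag{2}$$
*Moreover, for some $y_t=z_t+O(\sqrt{V_t/M_t})$,*
$$\sqrt{V_t}\,|X_t|\asymp|y_t|\Big(\frac1{A_t}+\frac1{\sqrt{1+z_t^2}}\Big).\tag{3}$$
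*The constants depend on $K$ but not on $t$ or the arrival pattern.*

When the price has stalled, $z_t$ is small and $A_t$ becomes large. The multiplier is then close to $1+\sqrt{\lambda_t}\,e_{t+1}/\phi_e$. Whether noise ends the stall is therefore governed by
$$\Lambda(x):=\mathbb E\log|1+\xi/x|,\qquad \xi\sim N(0,1),\quad x>0 .$$

**Lemma 1.** *The function $\Lambda$ has a unique zero $x^*\approx0.643$. It decreases strictly from $+\infty$ to $0$ on $(0,x^*]$ and is negative on $(x^*,\infty)$.*

## 4. The Cost of Robustness

We treat exponentially increasing arrivals in §4.1 and arbitrary arrivals in §4.2. In §4.3, we show how to restore learning.

### 4.1. Exponentially Increasing Arrivals

Suppose $N_{t+1}/N_t\to\rho\in(1,\infty)$, which is the delayed-hit pattern of Chen et al. Define the *escape rate*
$$\eta:=\frac{2}{\log\rho}\,\Lambda\Big(\frac{\phi_e}{\sqrt{1-1/\rho}}\Big).$$

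**Theorem 1 (Regret Exponent of the ARL Policy).** *The following hold on almost every regular path.*

*(a) If $\eta>0$, then $p_t\to p^*$ and*
$$\liminf_{T\to\infty}\frac{\log\mathrm{Reg}_T}{\log M_T}=\frac12,\qquad \limsup_{T\to\infty}\frac{\log\mathrm{Reg}_T}{\log M_T}=\max\Big\{\frac12,\frac1{1+\eta}\Big\}.$$

*(b) If $\eta=0$, the limit superior equals $1$.*

*(c) If $\eta<0$, then $p_t$ converges to a limit other than $p^*$, and $\mathrm{Reg}_T/M_T$ has a positive limit.*

By Lemma 1, the equations $\eta=1$ and $\eta=0$ each determine one critical radius. The second is $x^*\sqrt{1-1/\rho}$. Table 1 gives rounded values, and its last two rows are the growth rates used by Chen et al.

**Table 1.** Critical effective radii.

| $\rho$ | Exponent is 1/2 up to | Learning stops above |
|---|---|---|
| $2$ | 0.29 | 0.45 |
| $e^{1.5}$ | 0.23 | 0.57 |
| $e^{2}$ | 0.18 | 0.60 |

The intuition for the exponent is as follows. Measure price dispersion in powers of $\sqrt\rho$, and suppose a large price move leaves $V_t$ at $B$ units above the ideal level $\sqrt{M_t}$. The price then settles during the $B$ periods that traffic needs to catch up. Noise takes another $B/\eta$ periods to dislodge it, by which time dispersion is $B/\eta$ units too low. The next large move overshoots by the same amount. Successive cycles thus shrink if $\eta>1$ and grow geometrically if $0<\eta<1$.

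### 4.2. Arbitrary Arrival Patterns

Fix any sequence of positive integers $(\nu_t)$ and let $N_t=n\nu_t$. The shares $\lambda_t$ do not depend on the traffic scale $n$.

**Theorem 2 (Universal Critical Radius).** *Suppose $\phi_e>x^*\sqrt{\limsup_t\lambda_t}$. With probability tending to one as $n\to\infty$, the price converges to a limit other than $p^*$. In particular, this holds for every arrival pattern when $\phi_e>x^*$.*

The constant cannot be lowered. If $\phi_e<x^*$, then $\eta>0$ for large $\rho$, and Theorem 1 and Proposition 1 give learning with probability tending to one. For flat arrivals $\lambda_t\to0$, so every positive radius fails.

The threshold of Chen et al. is at least $\sqrt2$ standard errors under their Assumption 3. A confidence ellipse of that radius is therefore on the failing side. This does not contradict their bounds, which concern separated curves.

### 4.3. Restoring Learning by Adding Ambiguity

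A seller need not lower her confidence level in order to learn, because $\phi_e\to0$ as $\gamma\to\infty$.

**Corollary 1.** *Fix $\phi>0$ and a compact interval of growth rates $\rho>1$. For every sufficiently large $\gamma$ and every $\rho$ in the interval, almost every regular path satisfies $\mathrm{Reg}_T=M_T^{1/2+o(1)}$ and*
$$\sum_{t=2}^{T-1}N_{t+1}\,p_{t+1}\Big|\mu(p_{t+1};\theta^0)-\min_{\theta\in\mathcal U_t}\mu(p_{t+1};\theta)\Big|\le M_T^{1/2+o(1)} .$$

The second bound says that the worst-case revenue assessment stays accurate. For example, the 95% ellipse ($\phi=2.45$) fails at every growth rate, while its enlargement with $\gamma=33$ attains the exponent 1/2 at all three rates in Table 1. The added ambiguity applies to familiar and unfamiliar prices alike, so it reduces the relative penalty for moving.

## 5. Conclusion

When demand curves cross, a max–min seller learns only if sales noise can dislodge her from past prices. We found the exact radius at which this stops, the regret exponent below it, and a larger ambiguity set that avoids the problem.

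Our results assume linear demand, Gaussian noise of known variance, and radii that stay fixed over time. They concern regret along regular sample paths, not its expectation. We have not determined whether the price converges to $p^*$ when $\eta=0$.

---

# Electronic Companion

## EC.1. Notation and Tools

Fix a compact $K\subset\Theta$ and let $\tau$ be the first $t\ge2$ with $\mathcal U_t\not\subset K$. The regular paths form a countable union of events $\{\tau=\infty\}$, so it suffices to treat one $K$. Positive constants $c,C$ may change from line to line and depend on $K,\phi,\gamma,l,u,p_1,p_2$. Note that $c\le V_t\le CM_t$.

When $t$ is clear we omit it and mark time $t+1$ by a prime. We write $p:=p_{t+1}$, $\delta:=p-\bar p$ and $\hat\mu:=\mu(\cdot\,;\hat\theta_t)$. Define
$$k(p,q):=(1,-p)G^{-1}(1,-q)^\top=\frac1M+\frac{(p-\bar p)(q-\bar p)}V,\qquad e=e_{t+1}:=\frac{d_{t+1}-\hat\mu(p)}{\sqrt{1/N_{t+1}+k(p,p)}}.\tag{EC.1}$$
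Since $1/N_{t+1}+k(p,p)=(1+\lambda z^2)/(\lambda M)$, the least-squares updates are
$$\begin{aligned}V'&=V(1+\lambda z^2), & \hat\mu'(q)&=\hat\mu(q)+e\sqrt{\tfrac{\lambda M}{1+\lambda z^2}}\;k(p,q),\\ \hat b'&=\hat b-ez\sqrt{\lambda/V'}, & \bar d'&=\bar d-\lambda\hat b\delta+e\sqrt{\lambda(1+\lambda z^2)/M}.\end{aligned}\tag{EC.2}$$
We also use $\sum_{j\ge s}\lambda_j/M_j=\sum_{j\ge s}(1/M_j-1/M_{j+1})=1/M_s$.

**First-order condition.** Let $\Gamma(p,q):=\phi^2k(p,q)+\gamma^2\hat\mu(p)\hat\mu(q)/(\bar d^2M)$ and $w:=\sqrt{\Gamma(p,p)}$. The worst curve in $\mathcal U_t$ at a price $p$ is $\tilde\mu=\hat\mu-\Gamma(p,\cdot)/w$. The worst-case revenue $p(\hat\mu(p)-w)$ has derivative $\tilde\mu(2p)$.

For $t<\tau$ the worst curve is admissible, so this derivative is positive at $l$ and negative at $u$. The ARL price therefore satisfies $\tilde\mu(2p)=0$. Thus it is optimal for a model in $\mathcal U_t$. It follows that $2p-\bar p$, like $\bar d$ and $\hat b$, lies in $[c,C]$. Also $\operatorname{diam}\mathcal U_t\le C/\sqrt{V}$.

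**Change of measure.** Let $\mathbb L$ be the $\sigma$-finite law of $\theta^0$ and the data when $\theta^0$ has Lebesgue measure on $\mathbb R^2$. Then $\mathbb L=\int\mathbb Q_\theta\,d\theta$, where under $\mathbb Q_\theta$ we have $\hat\theta_2=\theta$ and $\theta^0\sim N(\theta,G_2^{-1})$. The true law $\mathbb P$ has density $\pi(\theta^0)$ with respect to $\mathbb L$. This has two consequences.

* An event that is $\mathbb Q_\theta$-null for almost every $\theta$ is $\mathbb P$-null.
* The total variation distance between $\mathbb P$ and $\int\pi(\theta)\mathbb Q_\theta\,d\theta$ is at most $\mathbb E\int|\pi(\theta+\Delta)-\pi(\theta)|\,d\theta$, where $\Delta\sim N(0,G_2^{-1})$. This tends to zero as $\min\{N_1,N_2\}\to\infty$, by continuity of translation in $L^1$.

We therefore work under $\mathbb Q=\mathbb Q_\theta$ with $\theta\in\Theta$. We may assume $X_2\ne0$, because $X_2$ is a nonzero quadratic form in $\hat\theta_2$.

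Let $\mathcal F_t$ be generated by $d_1,\dots,d_t$, and let $\mathbb E_t$ denote conditional expectation. By Gaussian conjugacy, $\theta^0$ given $\mathcal F_t$ is $N(\hat\theta_t,G_t^{-1})$. Hence $\hat\theta_t$ is an $L^2$-bounded martingale, and $e_{t+1}$ is standard normal and independent of $\mathcal F_t$.

**Martingale facts.** We use the following standard results.

* Lévy's zero–one law: $\mathbb Q(F\mid\mathcal F_t)\to\mathbf 1_F$ almost surely for $F\in\mathcal F_\infty$.
* The conditional Borel–Cantelli lemma: events $E_{t+1}\in\mathcal F_{t+1}$ occur infinitely often almost surely on $\{\sum_t\mathbb Q(E_{t+1}\mid\mathcal F_t)=\infty\}$.
* If the increments of a martingale $W$ have conditional variances at most $C$, then $W_t/t\to0$ almost surely. Moreover, for $\varepsilon,H>0$, the inequality of Chow (1960) gives
$$\mathbb Q\big(\exists t>s:|W_t-W_s|>\varepsilon(H+t-s)\ \big|\ \mathcal F_s\big)\le\sum_{i\ge1}\frac C{\varepsilon^2(H+i)^2}\le\frac C{\varepsilon^2H}.\tag{EC.3}$$

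**Lemma EC.1.** *Let $f\ne0$ be a real polynomial of degree at most two, and let $\|f\|$ be the sum of the absolute values of its coefficients. Then $\mathbb E(\log|f(\xi)|-\log\|f\|)^2$ is bounded by an absolute constant, and $\mathbb E\log|f(\xi)|$ is continuous in $f$.*

*Proof.* We have $|f(x)|\le\|f\|(1+|x|)^2$. For a lower bound, every complex root $\zeta$ satisfies
$$|x-\zeta|\ge(1+|\zeta|)\,\frac{\min\{1,|x-\zeta|\}}{2+|x|},$$
and $\|f\|$ is at most the absolute leading coefficient times $\prod_\zeta(1+|\zeta|)$. Since $\xi$ has a bounded density, the second moment of $\log\min\{1,|\xi-\zeta|\}$ is bounded uniformly in $\zeta$. This proves the moment bound. Continuity follows by uniform integrability. ∎

## EC.2. Proofs for §3

**Proof of Proposition 1.** (a) Doob's inequality gives $\mathbb E\sup_t|\hat\theta_t-\theta|^2\le4\operatorname{tr}G_2^{-1}\to0$. While $\hat\theta_t$ is near $\theta$, the value $\bar d_t$ is bounded away from zero, so $\operatorname{diam}\mathcal U_t\le C/\sqrt{V_2}\to0$. Hence, with probability tending to one, all the sets $\mathcal U_t$ lie in any given neighborhood of $\theta$.

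(b) The limits $\hat\theta_\infty$ and $G_\infty^{-1}$ exist, and $\theta^0$ given $\mathcal F_\infty$ is $N(\hat\theta_\infty,G_\infty^{-1})$. Work on $\{\tau=\infty\}$. If $V_\infty=\infty$, then $G_\infty^{-1}=0$ and $\mathcal U_t$ shrinks to $\theta^0$, so $p_t\to p^*$.

If $V_\infty<\infty$, then $\sum\lambda_tM_t\delta_t^2<\infty$. As $\lambda_tM_t\ge1/2$, we get $\delta_t\to0$. The Cauchy–Schwarz inequality gives $\sum|\bar p_{t+1}-\bar p_t|=\sum\lambda_t|\delta_t|<\infty$. So $p_t$ has a limit $p_\infty$. Given $\mathcal F_\infty$, the variable $\mu(2p_\infty;\theta^0)=2b^0(p^*-p_\infty)$ is normal with variance at least $c/V_\infty$. It is therefore nonzero almost surely. ∎

In both cases, convergence of the prices gives $\delta_t\to0$ and $V_t/M_t\to0$.

**Proof of Proposition 2.** Put
$$\chi:=1-\frac{\gamma^2\hat\mu(p)}{\bar d^2Mw},\qquad \kappa:=\frac{\phi^2}{\chi Vw},\qquad \tilde b:=\hat b+\kappa\delta .$$
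Since $|\chi-1|\le\gamma/(\bar d\sqrt M)$, the model $\chi\hat\theta$ lies in $\mathcal U_t$. Hence $\chi\in[c,C]$. The worst curve is $\tilde\mu=\chi\,[\hat\mu-\kappa Vk(p,\cdot)]$, and its slope parameter is $\chi\tilde b$. Hence $\tilde b\in[c,C]$.

The first-order condition and (EC.2) give
$$\hat\mu(2p)=\kappa Vk(p,2p),\qquad \hat\mu'(2p)=(1+\sigma e)\,\hat\mu(2p),\qquad\text{where }\ \sigma:=\frac{\sqrt\lambda\,A}{\kappa\sqrt{1+\lambda z^2}} .$$
Let $J:=\sum_{j\le t}N_jd_j(p-p_j)$. Period $t+1$ would add zero to this sum, so
$$MX=M\bar d\,\hat\mu(2p)+2\hat bJ,\qquad M'X'=M'\bar d'\hat\mu'(2p)+2\hat b'J .$$
By the normal equations, we may replace $d_j$ in $J$ by $\hat\mu(p_j)=\hat\mu(2p)+\hat b(2p-p_j)$. Thus
$$J=M\delta\,\hat\mu(2p)+\hat b\,MVk(p,2p)=\tilde b\,MVk(p,2p).$$
It follows that $X=(\kappa\bar d+2\hat b\tilde b)\,Vk(p,2p)$, and that (1) holds with $\omega:=\kappa\bar d/(\kappa\bar d+2\hat b\tilde b)$.

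Next, $Mw^2=\phi^2(1+z^2)+\gamma^2(1-\hat b\delta/\bar d)^2$ and $|\delta|\le C|z|$. Together with the bounds on $\chi$, this gives $\kappa\asymp A/\sqrt{1+z^2}$ and (2).

Finally, set $y:=z+\sqrt{V/M}/(2p-\bar p)$. Then $Vk(p,2p)=(2p-\bar p)\,y\sqrt{V/M}$, so $\sqrt V|X|\asymp(1+\kappa)|y|/A$. This is (3). ∎

**Proof of Lemma 1.** Let $\varphi$ be the standard normal density and $f(x):=\frac d{dx}\int\log|v|\,\varphi(v-x)\,dv$. Differentiating under the integral and integrating by parts gives
$$f'(x)+xf(x)=-\int\log|v|\,\frac d{dv}\big[v\,\varphi(v-x)\big]dv=1 .$$
Since $\Lambda'=f-1/x$, we obtain $(e^{x^2/2}\Lambda')'=e^{x^2/2}/x^2$. So $e^{x^2/2}\Lambda'$ increases strictly from $-\infty$ to $+\infty$, and $\Lambda$ first decreases and then increases. Lemma EC.1 gives $\Lambda(0+)=\infty$ and $\Lambda(\infty)=0$. The claims follow. ∎

The differential equation also yields $\Lambda(x)=\mathbb E\log|\xi|-\log x+x^2/2-x^4/12+x^6/90-\cdots$, where $\mathbb E\log|\xi|\approx-0.63518$. Our numerical values come from this series and are not used in any proof.

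## EC.3. A Trapping Lemma

**Lemma EC.2.** *Let $\beta>0$, and let $\bar\lambda\in(0,1]$ satisfy $\phi_e>x^*\sqrt{\bar\lambda}$. There is an $\varepsilon>0$, independent of the arrival pattern, with the following property. If $\lambda_t\le\bar\lambda$ for all $t\ge s$, then on $\{\tau>s,\ |z_s|\le\varepsilon,\ V_s/M_s\le\varepsilon\}$,*
$$\mathbb Q(V_\infty>2V_s,\ \tau=\infty\mid\mathcal F_s)\le\beta .$$

*Proof.* Put $v:=V_s$. We choose a small $\varepsilon_1$ first and then $\varepsilon\le\varepsilon_1^2$. Let $\tau_1$ be the first $t\ge s$ at which $t=\tau$, $V_t>2v$, or $|z_t|>\varepsilon_1$.

For $s\le t<\tau_1$, the numbers $|z|$, $|\delta|$ and $M^{-1/2}$ are $O(\varepsilon_1)$. Hence (1), (2) and (EC.2) give
$$R=1-\lambda+\omega\lambda+\frac{\omega\sqrt\lambda}{\phi_e}\,e+(\omega+1-\lambda)\big(o_0\lambda+o_1\sqrt\lambda\,e+o_2\lambda e^2\big),\tag{EC.4}$$
where the $o_i$ are $\mathcal F_t$-measurable and $|o_i|\le C\varepsilon_1$.

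*Step 1: there is an $r\in(0,1)$ such that $\mathbb E_t|R|^r\le1-c\lambda$.* For $r\in(0,1)$ and all real $x$,
$$|1+x|^r\le1+rx-\tfrac14r(1-r)x^2+C_rx^4 .\tag{EC.5}$$
Let $F_r(\sigma):=\mathbb E|1+\sigma\xi|^r$. By (EC.5), $F_{1/2}<1$ on some interval $(0,\sigma_0]$. By Jensen's inequality, $F_r<1$ there for all $r\le1/2$. On $[\sigma_0,\sqrt{\bar\lambda}/\phi_e]$, the functions $(F_r(\sigma)-1)/r$ decrease to $\Lambda(1/\sigma)<0$ as $r\downarrow0$, and they do so uniformly by Dini's theorem. So we can fix $r$ with $F_r<1$ on $(0,\sqrt{\bar\lambda}/\phi_e]$.

Inserting (EC.4) into (EC.5) gives
$$\mathbb E_t|R|^r\le1-c\lambda(1-\omega+\omega^2)+C\lambda(\varepsilon_1+\lambda).$$
This proves the claim for $\lambda$ below some $\lambda_0>0$ and small $\varepsilon_1$.

For $\lambda\in[\lambda_0,\bar\lambda]$, first set the $o_i$ to zero. If $\omega=0$, the moment is $(1-\lambda)^r<1$. If $\omega\in(0,1]$, it is at most $F_r(\omega\sqrt\lambda/\phi_e)<1$, because $\mathbb E|m+\sigma\xi|^r$ increases in $m\ge0$. Compactness and continuity give the claim for small $\varepsilon_1$.

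*Step 2: a supermartingale.* Let $m_t:=\min\{\varepsilon_1,\sqrt{M_t}/v\}$ and $Z_t:=\sqrt v\,m_t|X_t|$. We claim that $\mathbb E_tZ_{t+1}^r\le(1-c\lambda_t)Z_t^r$ for $s\le t<\tau_1$. If $m_t=\varepsilon_1$, this is Step 1.

Otherwise let $\zeta:=m_{t+1}/m_t$. Then $\zeta(1-\lambda)\le\sqrt{1-\lambda}$. Also $\zeta\omega\le C\varepsilon_1$, because $\omega\le C\sqrt M/v$. So (EC.4) gives
$$\mathbb E_t(\zeta R)^2\le1-\lambda+C\varepsilon_1\lambda\le1-\lambda/2,$$
and the claim follows from Jensen's inequality. Therefore
$$Z_{t\wedge\tau_1}^r+c\sum_{s\le j<t\wedge\tau_1}\lambda_jZ_j^r$$
is a nonnegative supermartingale. With conditional probability at least $1-\beta$, it never exceeds $Z_s^r/\beta$.

*Step 3: the price stays trapped.* Fix $\varepsilon_1$ and let constants depend on it. If $s\le t<\tau$ and $V_t\le2v$, then (3) gives
$$c|y_t|\big/\sqrt{1+z_t^2}\le Z_t\le C|y_t|,\qquad |y_t-z_t|\le C\sqrt{v/M_t}.\tag{EC.6}$$
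In particular, $Z_s\le C\sqrt\varepsilon$. On the event of Step 2, both $\sup_{s\le t\le\tau_1}Z_t$ and $\sum_{s\le j<\tau_1}\lambda_jZ_j^2$ are thus at most a number $\varepsilon_2$ that tends to zero with $\varepsilon$. For $s\le t\le\tau_1$ and small $\varepsilon$,
$$\log(V_t/v)\le\sum_{s\le j<t}\lambda_jz_j^2\le C\varepsilon_2+Cv/M_s<\log2 .$$
If $\tau_1<\tau$, then (EC.6) applies at $\tau_1$ and gives $|z_{\tau_1}|\le\varepsilon_1$ for small $\varepsilon$. This contradicts the definition of $\tau_1$. So $\tau_1=\tau$, which proves the lemma. ∎

## EC.4. Proofs for §4

Except in the proof of Theorem 2, assume $N_{t+1}/N_t\to\rho$, so that $\lambda_t\to1-1/\rho$. Constants may now depend on the arrival pattern. Pathwise statements hold almost surely on $\{\tau=\infty\}$.

Let $\lg$ denote the logarithm to base $\sqrt\rho$, and define
$$h_t:=\lg A_t,\qquad \psi_t:=\lg\big(\sqrt{M_t}\,X_t^2\big),\qquad \alpha:=\limsup_t h_t/t\le1 .$$
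Proposition 2 and (EC.2) give
$$h_{t+1}-h_t=1+o(1)-\lg(1+\lambda_tz_t^2),\qquad \sqrt{M_t}\,X_t^2\asymp y_t^2\Big(\frac1{A_t}+\frac{A_t}{1+y_t^2}\Big),\tag{EC.7}$$
$$\sigma_t\asymp1,\qquad \frac{\omega_t}{1-\omega_t}\asymp\sqrt{A_tA_{t+1}},\qquad |R_t|\ge c\,\omega_t|e_{t+1}|-C.\tag{EC.8}$$
Also $y_t-z_t\to0$.

For $t<\tau$, the multiplier $R_t$ is a polynomial of degree at most two in $e_{t+1}$. Its coefficients are $\mathcal F_t$-measurable and bounded, and its constant term is at least $c$. In particular, $X_t\neq0$ almost surely. The quantities $\delta$, $z^2/M=\delta^2/V$ and $\lambda z^2/V'=1/V-1/V'$ all tend to zero. Hence the coefficients of $R_t$ differ by $o(1)$ from those of
$$1-(1-\omega_t)\lambda_t+\omega_t\sigma_te .\tag{EC.9}$$

**Lemma EC.3.** *There is a constant $C_0\ge1$ such that, for every $\varepsilon\in(0,1/2)$, there are constants $L,C_\varepsilon\ge C_0$ and a martingale $W$ with the following properties. The increments of $W$ have conditional variances at most $C_\varepsilon$. Call period $t$* quiet *if $\psi_t\le|h_t|-L$, and put*
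$$g_t:=\psi_{t+1}-\psi_t-(W_{t+1}-W_t).$$
*For all $t$ from some finite random time $t_\varepsilon$ on, $|g_t|\le C_\varepsilon$ and:*

*(i) $h_{t+1}-h_t\le1+\varepsilon$. If $t$ is quiet, then $h_{t+1}-h_t\ge1-\varepsilon$.*

*(ii) $h_{t+1}\ge\min\{h_t,-\psi_t\}-C_0$. If $\psi_t\ge h_t+L$, then $h_{t+1}\le-\psi_t+C_0$.*

*(iii) If $h_t\le-L$, then $|g_t+3|\le\varepsilon$.*

*(iv) If $h_t\ge L$ and $t$ is quiet, then $|g_t-1-2\eta|\le\varepsilon$.*

*(v) If $h_t,h_{t+1},h_{t+2}\ge L$, then $g_t\ge1+2\eta-\varepsilon$.*

Part (ii) has a consequence that we use repeatedly:
$$h_t,h_{t+1}\ge L\quad\Longrightarrow\quad\psi_t<h_t+L.\tag{EC.10}$$

*Proof.* In a quiet period, (EC.7) gives $y_t^2/(1+y_t^2)\le C\rho^{-L/2}$. So $|z_t|$ is as small as we wish for large $L$ and $t$. This proves (i).

By (EC.7), $h_{t+1}=h_t-\lg(1+y_t^2)+O(1)$ and $\lg y_t^2\le\psi_t+h_t+C$. If $\psi_t\ge h_t+L$ with $L$ large, the term $y_t^2/A_t$ must dominate in (EC.7), so $\lg y_t^2\ge\psi_t+h_t-C$. This proves (ii).

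For $t<\tau$, let $g_t^0:=\lg\sqrt{M_{t+1}/M_t}+2\,\mathbb E_t\lg|R_t|$. By Lemma EC.1, $g_t^0$ is bounded, and $\psi_{t+1}-\psi_t-g_t^0$ is a martingale difference with bounded conditional variance.

If $h_t\le-L$, then $\omega_t$ is small and (EC.9) is close to the constant $1/\rho$. If $h_t\ge L$ and $t$ is quiet, then (EC.9) is close to $1+e\sqrt{1-1/\rho}/\phi_e$ by (2). The continuity in Lemma EC.1 now gives (iii) and (iv) for $g_t^0$, once $L$ and $t$ are large.

To obtain (v), let $\iota_t$ indicate that $t$ is not quiet and $h_t,h_{t+1}\ge L$. This indicator is $\mathcal F_t$-measurable. By (EC.8), there is a constant $\bar e$ such that $\iota_t=1$ and $|e_{t+1}|\ge\bar e$ imply
$$\psi_{t+1}\ge\psi_t+2L+2\ge h_{t+1}+L .$$
In that case $h_{t+2}<L$ by (EC.10). Let $q_0:=\Pr(|\xi|\ge\bar e)$, and choose a constant $C_1$ with $g_t^0+C_1\ge1+2\eta$ always. For $t<\tau$, define
$$W_{t+1}-W_t:=\psi_{t+1}-\psi_t-g_t^0+C_1\iota_t\big(\mathbf 1\{|e_{t+1}|\ge\bar e\}/q_0-1\big),$$
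and keep $W$ constant from $\tau$ on.

When $\iota_t=0$ we have $g_t=g_t^0$, so (iii) and (iv) hold. Under the hypothesis of (v), either $t$ is quiet and (iv) applies, or $\iota_t=1$ and $|e_{t+1}|<\bar e$. In the latter case $g_t=g_t^0+C_1$. ∎

The next lemma is a pathwise statement. It shows that cycles grow when $\eta<1$.

**Lemma EC.4.** *Let $0\le\eta<1$ and $0<\alpha_0<(1-\eta)/(1+\eta)$. There are constants $\varepsilon\in(0,(1-\alpha_0)/2)$ and $H$ with the following property. Suppose $\alpha<\alpha_0$, $s\ge t_\varepsilon$, $\psi_s\ge H$, and*
$$|W_t-W_s|\le\varepsilon(\psi_s+t-s)\quad\text{for all }t\ge s .$$
*Then some $s'>s$ satisfies $\min\{h_{s'},\psi_{s'}\}\ge\psi_s+\alpha_0(s'-s)$.*

*Proof.* In this proof, $C$ does not depend on $\varepsilon$. We take $\varepsilon$ small and then $H\ge LC_\varepsilon/\varepsilon$, so that terms of size $O(LC_\varepsilon)$ are $O(\varepsilon\psi_s)$. Roman numerals refer to Lemma EC.3.

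*The burst.* Let $t_0$ be the first $t\ge s$ with $h_t<L$. If there were none, (v) and (EC.10) would give $\alpha\ge1-2\varepsilon>\alpha_0$. By (v),
$$\psi_{t_0}\ge(1-C\varepsilon)(\psi_s+t_0-s)\ge2L .$$
So the second part of (ii) applies at $t_0$. With $t_1:=t_0+1$ and $B:=-h_{t_1}\ge\psi_{t_0}-C_0$, we obtain
$$\psi_s+t_1-s\le(1+C\varepsilon)B,\qquad \psi_{t_1}\le(1+C\varepsilon)B.\tag{EC.11}$$
In particular, $|W_{t_1+i}-W_{t_1}|\le C\varepsilon(B+i)$ for all $i\ge0$.

*The price settles.* Let $i_1:=\lfloor(B-L)/(1+\varepsilon)\rfloor$. For $0\le i\le i_1$, parts (i) and (iii) give
$$h_{t_1+i}\le-B+(1+\varepsilon)i\le-L,\qquad \psi_{t_1+i}\le B-3i+C\varepsilon B .$$
Hence there is an $i_0\le C\varepsilon B$ such that $t_1+i$ is quiet for $i_0\le i\le i_1$. Applying the first part of (ii) $i_0$ times gives $h_{t_1+i_0}\ge-B-C\varepsilon B$.

*The stall ends.* Let $s'=t_1+\ell$ be the first period after $t_1+i_0$ that is not quiet. It exists, since otherwise $\alpha\ge1-\varepsilon$. We have $\ell>i_1\ge B/2$. By (i) and the definition of quiet,
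$$\min\{h_{s'},\psi_{s'}\}\ge\ell-B-C\varepsilon\ell.\tag{EC.12}$$
During the quiet stretch, $h$ spends $O(L)$ periods in $(-L,L)$. So (iii) and (iv) give
$$\psi_{s'}\le-2B+(1+2\eta)(\ell-B)+C\varepsilon\ell .$$
Comparing this with (EC.12) yields $B\le\eta\ell/(1+\eta)+C\varepsilon\ell$. Now (EC.11) and (EC.12) give
$$\min\{h_{s'},\psi_{s'}\}-\psi_s\ \ge\ \ell-2B+(t_1-s)-C\varepsilon\ell\ \ge\ \Big(\frac{1-\eta}{1+\eta}-C\varepsilon\Big)\ell+(t_1-s).$$
For small $\varepsilon$, the right side is at least $\alpha_0(s'-s)$. ∎

**Proof of Theorem 1.** Roman numerals again refer to Lemma EC.3.

*Step 1: reduction to $\alpha$.* For $t<\tau$, the variable $2b^0(p^*-p)=\mu(2p;\theta^0)$ is conditionally normal. Its variance is $k(2p,2p)\asymp1/V$, and its mean is $\hat\mu(2p)=O(V^{-1/2})$. By the Borel–Cantelli lemma, eventually
$$t^{-2}\le\sqrt{V_t}\,\big|2b^0(p^*-p_{t+1})\big|\le t .$$
Let $\mathcal R_t:=\sum_{j\le t}N_j(p_j-p^*)^2$. Since $\mathcal R_t\ge V_t$, we obtain
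$$t-h_t+o(t)=\lg V_t\le\lg\mathcal R_t=\max_{2\le j<t}(j+h_j)+o(t).\tag{EC.13}$$
It follows that $\limsup_t(-h_t)/t\le\alpha$, and hence that $\alpha\ge0$. It also follows that $\lg\mathcal R_{t+1}\ge t+|h_t|-o(t)$. As $\lg M_t=2t+o(t)$, the limit superior in the theorem equals $(1+\alpha)/2$, and the limit inferior is at least $1/2$.

*Step 2: if $\eta>0$ and $\alpha>0$, then $\alpha\le(1-\eta)/(1+\eta)$.* Fix a small $\varepsilon$ and let $t\to\infty$ along a sequence with $h_t/t\to\alpha$. Write $\lesssim$, $\gtrsim$ and $\approx$ for relations that hold up to $C\varepsilon t+o(t)$, where $C$ may depend on $\alpha$ but not on $\varepsilon$. Since $W_j/j\to0$, all martingale terms below are $o(t)$.

Let $t_1$ be the last period in $[t_\varepsilon,t]$ with $h_{t_1}<L$, or $t_\varepsilon$ if there is none. By (i), $h_{t_1}$ is bounded and
$$t-t_1\gtrsim\alpha t.\tag{EC.14}$$
By (EC.10), $\psi_{t-1}<h_{t-1}+L\lesssim\alpha t$. So (v) gives
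$$\psi_{t_1}\lesssim\alpha t-(1+2\eta)(t-t_1)\lesssim-2\eta\alpha t .$$
For small $\varepsilon$ and large $t$, it follows that $t_1>t_\varepsilon$ and that $t_1$ is quiet.

Let $t_0\ge t_\varepsilon$ be minimal such that every period in $[t_0,t_1]$ is quiet, and put $D:=t_1-t_0$. By (i) and (iii),
$$h_{t_0}\approx-D,\qquad \psi_{t_0}\approx\psi_{t_1}+3D .$$
We also have $\psi_{t_0}\gtrsim-h_{t_0}$. This is trivial if $t_0=t_\varepsilon$. Otherwise $t_0-1$ is not quiet, and (ii) gives $-h_{t_0}\le\psi_{t_0-1}+L+C_0$.

Therefore $2D\gtrsim-\psi_{t_1}$. Step 1 gives $D\approx-h_{t_0}\lesssim\alpha t_0$. We conclude that
$$D\gtrsim\eta\alpha t,\qquad t_0\gtrsim\eta t.\tag{EC.15}$$
Now $t=t_0+D+(t-t_1)$. Adding (EC.14) and (EC.15) and letting $\varepsilon\to0$ gives $1\ge\eta+\eta\alpha+\alpha$, as claimed. In particular, $\alpha=0$ when $\eta\ge1$.

*Step 3: if $0\le\eta<1$, then $\alpha\ge(1-\eta)/(1+\eta)$.* Take $\alpha_0$, $\varepsilon$ and $H$ as in Lemma EC.4.

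We first show that $\limsup\psi_t=\infty$ on $\{\alpha<\alpha_0\}$. Suppose $\psi_t$ is bounded above. Then every period with sufficiently negative $h_t$ is quiet, so (i) and (ii) imply that $h_t$ is bounded below. By (EC.8), $\omega_t$ is bounded away from zero.

Infinitely many periods are not quiet, because $\alpha<1-\varepsilon$. In those periods $\psi_t\ge-L$. By the conditional Borel–Cantelli lemma, $|e_{t+1}|$ is unbounded along them. So $\psi_{t+1}$ is unbounded above by (EC.8), a contradiction.

Next, let $E_s$ be the event that $|W_t-W_s|\le\frac12\alpha_0\varepsilon(H+t-s)$ for all $t\ge s$. By (EC.3), we may enlarge $H$ so that $\mathbb Q(E_s\mid\mathcal F_s)\ge1/2$. Fix an integer $\bar t$ and let
$$F:=\{\tau=\infty,\ \alpha<\alpha_0,\ t_\varepsilon\le\bar t\}.$$
Suppose that $F$ and $E_s$ both occur for some $s\ge\bar t$ with $\psi_s\ge H$. Any $s_k\ge s$ with $\psi_{s_k}\ge H+\alpha_0(s_k-s)$ satisfies the hypotheses of Lemma EC.4, because for $t\ge s_k$,
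$$|W_t-W_{s_k}|\le\alpha_0\varepsilon(H+t-s)\le\varepsilon(\psi_{s_k}+t-s_k).$$
Starting from $s_0=s$ and iterating that lemma, we obtain $s_k\to\infty$ with $\min\{h_{s_k},\psi_{s_k}\}\ge H+\alpha_0(s_k-s)$ for $k\ge1$. This contradicts $\alpha<\alpha_0$.

Hence $\mathbb Q(F\mid\mathcal F_s)\le1/2$ whenever $\bar t\le s<\tau$ and $\psi_s\ge H$. On $F$ this happens infinitely often, so $\mathbb Q(F)=0$ by the zero–one law. Since $\bar t$ and $\alpha_0$ are arbitrary, the claim follows.

*Step 4: parts (a) and (b).* Steps 1–3 give the limit superior for all $\eta\ge0$. If $\eta>0$, then $\alpha<1$. So $V_t\to\infty$, and $p_t\to p^*$ by Proposition 1. If $\eta\ge1$, both limits equal $1/2$.

If $0<\eta<1$, then $\eta+\eta\alpha+\alpha=1$, so (EC.14) and (EC.15) are tight. Thus $t_0\approx\eta t$ and $t_1\approx(1+\alpha)t_0$. Since $h_j<L$ on $[t_0,t_1]$, (EC.13) gives
$$\lg\mathcal R_{t_1}\lesssim\max\{(1+\alpha)t_0,\ t_1\}\approx t_1 .$$
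Letting $\varepsilon\to0$ shows that the limit inferior is $1/2$.

*Step 5: part (c).* We first show that $\liminf|z_t|=0$. Suppose not. By (EC.7), $\psi_t-|h_t|$ is then bounded below, and so is $\psi_t$. Apply Lemma EC.3 with $\varepsilon=1/4$. By (iii), the periods with $h_t>-L$ must have lower density at least $2/(2+C_\varepsilon)$.

On the other hand, $\sum_{j<t}\log(1+\lambda_jz_j^2)=\log(V_t/V_2)\le Ct$. So for a large constant $C_2$, the periods with $|z_t|>C_2$ have upper density below $2/(2+C_\varepsilon)$. Infinitely many periods therefore satisfy both $h_t>-L$ and $|z_t|\le C_2$.

In these periods, (EC.7) gives $\psi_{t+1}-h_{t+1}\le C+2\lg|R_t|$. Also, the slope of (EC.9) lies in $[c,C]$ and its constant term is bounded. For each $\beta>0$, the conditional probability of $|R_t|\le\beta$ is thus eventually bounded away from zero along these periods. The conditional Borel–Cantelli lemma gives $\liminf(\psi_t-h_t)=-\infty$, a contradiction.

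Now $\eta<0$ means $\phi_e>x^*\sqrt{1-1/\rho}$. Since $\liminf|z_t|=0$ and $V_t/M_t\to0$, Lemma EC.2 with $\beta=1/2$ applies at infinitely many times. By the zero–one law, the event $\{V_\infty=\infty,\tau=\infty\}$ is null. Proposition 1 gives $p_t\to p_\infty\ne p^*$, and so $\mathrm{Reg}_T/M_T\to b^0(p_\infty-p^*)^2$. ∎

**Proof of Theorem 2.** Choose $\bar\lambda\in(0,1]$ with $\phi_e>x^*\sqrt{\bar\lambda}$ and $\lambda_t\le\bar\lambda$ for all large $t$. Fix $\theta\in\Theta$, let $K\subset\Theta$ be a closed ball centered at $\theta$, and fix a period $s$.

By the proof of Proposition 1(a), as $n\to\infty$ we have $\mathbb Q_\theta(\tau=\infty)\to1$, and $p_3,\dots,p_{s+1}$ converge in probability to the optimal price of $\theta$. So with probability tending to one,
$$\sum_{j\le s}N_j|p_j-p_{s+1}|\le Cn,$$
where $C$ may depend on $\nu_1,\nu_2$ but not on $s$. On this event, $M_s|\delta_s|\le Cn$ and $cn\le V_s\le Cn$. Since $M_s\ge ns$, both $z_s^2$ and $V_s/M_s$ are at most $C/s$.

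Given $\beta>0$, take $s$ large enough for Lemma EC.2 to apply. Then $\liminf_n\mathbb Q_\theta(V_\infty<\infty,\ \tau=\infty)\ge1-\beta$. Let $\beta\to0$ and apply Proposition 1(b). Integrating against $\pi$ and using the total variation bound of §EC.1 completes the proof. ∎

**Proof of Corollary 1.** By Lemma 1, $\eta\to\infty$ as $\gamma\to\infty$, uniformly over the interval of growth rates. Once $\eta\ge1$, Theorem 1 gives the regret. Its proof also gives $\alpha=0$, so $h_t=o(t)$ by Step 1. By (EC.7), $1+z_t^2=M_t^{o(1)}$, and hence $k(p,p)=M_t^{-1+o(1)}$.

The worst-case demand at $p$ is $\hat\mu(p)-w$, with $w\le C\sqrt{k(p,p)}$. By the Borel–Cantelli lemma, $|\mu(p;\theta^0)-\hat\mu(p)|\le t\sqrt{k(p,p)}$ for all large $t$. The $t$-th summand is therefore at most $M_t^{1/2+o(1)}$. There are $O(\log M_T)$ summands, which proves the bound. ∎
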